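\documentclass[10pt,conference,compsocconf]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde O}

\title{Conditional Quadratic Lower Bounds for \\ Forward-Rank Influence Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cohen (2016) presented a near-linear greedy framework for influence functions derived from distances, reverse ranks, or survival thresholds in a graph, and noted that it leaves out {\em forward ranks}. The basic forward-rank problem is to choose $s$ seeds, each covering its $k$ nearest nodes, so as to cover as many nodes as possible.

We show that under the Orthogonal Vectors conjecture no constant approximation ratio is achievable in time $O(m^{2-\delta})$ on graphs with $m$ edges, and that ratio $m^\rho$, for $\rho<1/6$, requires time $m^{2-6\rho-o(1)}$. This holds on weighted undirected graphs without distance ties. The bound for constant ratios holds even when $s$ is a small constant fraction of the nodes. On such instances we can estimate the optimal {\em value} within $1-1/e-\epsilon$ in time $\tO(m^{9/5})$. Under the conjecture, therefore, finding a poor seed set is polynomially harder than estimating the influence of the best one. The lower bounds concern exact ranks: near-linear time suffices if the algorithm's seeds may cover $(1+\epsilon)k$ nodes.
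\end{abstract}

\section{Introduction}

In influence maximization we are given a monotone submodular function $\Inf$ and a budget $s$, and we look for a set $S$ of $s$ {\em seeds} with large $\Inf(S)$. The greedy algorithm obtains a $1-1/e$ fraction of the optimum \cite{NWF}. Even for coverage functions, it is NP-hard to guarantee a larger constant \cite{Feige}.

Following Kempe, Kleinberg, and Tardos \cite{KKT}, the function is often specified by a graph. The graph determines the {\em utility} $u_{ij}$ of an {\em item} $i$ to an {\em element} $j$, both of them nodes, and
$$\Inf(S)=\sum_j\max_{i\in S}u_{ij}\ .$$
For utilities based on shortest paths in a graph with $n$ nodes and $m$ edges, we can write down the matrix and run greedy in time $\tO(mn)$. The question is when this quadratic cost can be avoided.

The SKIM algorithm was designed to avoid it for reachability \cite{SKIM}, and was then extended to distances \cite{timed} and to approximate {\em reverse ranks} \cite{BC}, where each element ranks the items by distance. Cohen \cite{Cohen16} unified these designs in a meta-algorithm that reads the matrix through two oracles. She pointed to one natural utility for which no suitable oracle was known: {\em forward ranks}, where each item ranks the elements. Forward ranks model seeds of limited capacity. In the simplest case, a seed serves the $k$ nodes that are closest to it.

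The only earlier fine-grained lower bounds we know for rank-based influence are those of Buchnik and Cohen \cite{BC}. They show that computing reverse ranks, or reverse-rank influence, {\em exactly} is subcubic-equivalent to all-pairs shortest paths. These results do not limit approximation, and all-pairs shortest paths now has a subcubic algorithm \cite{AVW}.

\subsection*{Contribution and outline}

Our main result is that, under the Orthogonal Vectors (OV) conjecture, no near-linear framework can include exact forward ranks. Every constant approximation ratio requires time $m^{2-o(1)}$, so the exponent of the naive algorithm is optimal. Near-linear algorithms cannot achieve even ratio $m^{1/6-\epsilon}$. Both statements hold in undirected graphs without distance ties, and so they do not depend on how ties are ranked. We do not know whether $1/6$ can be improved.

Hardness of approximation is usually proved by creating a gap in the optimal value. Our reduction instead learns from the seeds that the algorithm returns. In Section~\ref{graph:sec} we build a graph in which a node is a valuable seed exactly when a given inequality on sizes of set unions is true. In Section~\ref{learn:sec} we keep a probability distribution for each unknown size and present the algorithm with inequalities that we consider unlikely. To achieve its ratio, it must select true inequalities more often than our distributions predict, and we use this discrepancy to improve them. Eventually we know most of the sizes exactly. This part is unconditional. In Section~\ref{hard:sec} we correct the remaining errors and solve OV.

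In Section~\ref{est:sec} we show that on graphs without ties, and for $s=\Omega(n)$, the optimal value can be estimated within $1-1/e-\epsilon$ in time $\tO(mn^{4/5})$. Our lower bound for constant ratios holds on such instances, so under the conjecture estimation is polynomially easier than approximation. Feige and Jozeph \cite{FJ} separated these two tasks for specially constructed NP optimization problems, assuming hardness of total search problems. Our separation is fine-grained, and it concerns an existing problem and a worst-case decision hypothesis.

Section~\ref{ties:sec} treats two variants. With a $1+\epsilon$ slack in the ranks, near-linear time suffices. With ties, ranked as in \cite{Cohen16}, even a single seed is hard to find. For $\rho<1/2$, ratio $O(m^\rho)$ then takes time $m^{2-\rho\pm o(1)}$, where the lower bound assumes only the moderate-dimension OV conjecture.

Several of our tools are borrowed. Improving a distribution with a test that distinguishes it from the truth is the boosting argument behind hard-core and pseudoentropy theorems \cite{Imp,TTV,VZ}. We combine it with a hybrid argument \cite{Yao}. Random self-reduction of polynomials \cite{BF} was brought to OV by Ball et al.\ \cite{BRSV}, and our encoding by tables is close to the factored vectors of \cite{DLV}. The layered graph of a set system is standard \cite{RV}.

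\section{Forward-rank influence} \label{def:sec}

Graphs are connected and undirected, with positive integer edge lengths bounded by a polynomial in $n$. Our lower bounds therefore apply to directed graphs as well. We write $d_{ij}$ for the distance and, as in \cite{Cohen16}, define the rank
$$\pi_{ij}=|\{h \mid d_{ih}\le d_{ij}\}|\ .$$
Forward-rank utility is $u_{ij}=\alpha(\pi_{ij})$ for a non-increasing $\alpha$.\footnote{The remark in \cite{Cohen16} prints the subscripts in the same order as for reverse ranks. We take the item to do the ranking, which is what distinguishes the two notions.} We study threshold functions $\alpha$, which give
$$N_k(i)=\{j\mid \pi_{ij}\le k\},\quad \Inf_k(S)=\Big|\bigcup_{i\in S}N_k(i)\Big|\ .$$
An instance is a graph together with $k$ and $s$. Let $\OPT_k$ be the maximum of $\Inf_k(S)$ over $|S|\le s$. We omit $k$ when it is clear. A randomized algorithm has {\em ratio} $R$ if, with probability at least $2/3$, it returns at most $s$ seeds with influence at least $\OPT/R$.

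\subsection{Tie-free graphs}

A graph is {\em tie-free} if for each $i$ the distances $d_{ij}$ are distinct. Every node then covers exactly $k$ nodes, and seed sets differ only in how much these sets overlap.

\begin{lemma}\label{perturb:lemma}
Let $W=10n^3m$. Multiply each edge length by $nW$ and add an independent uniform number from $\{1,\dots,W\}$. All strict inequalities between distances are preserved, and the result is tie-free with probability at least $9/10$.
\end{lemma}
\begin{proof}
The numbers added along a simple path sum to less than $nW$, which gives the first claim. Suppose $d_{ij}=d_{ij'}$ with $j\ne j'$, and let $(v,j)$ be the last edge of a shortest path from $i$ to $j$. Shortest paths from $i$ to $v$ and to $j'$ avoid $j$. So the length of $(v,j)$ equals $d_{ij'}-d_{iv}$, with both distances computed without that edge. For fixed $i,j,j',v$ this has probability at most $1/W$, and we take a union bound.
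\end{proof}

\subsection{Hypotheses}

In OV we are given two sets $A,B\subseteq\{0,1\}^D$ of $\nu$ vectors each, and ask whether some $a\in A$ and $b\in B$ have disjoint supports. The {\em OV conjecture} states that for every $\delta>0$ there is a $c$ such that no randomized algorithm solves dimension $D=c\log\nu$ in time $O(\nu^{2-\delta})$. The weaker {\em moderate-dimension} conjecture excludes time $\nu^{2-\delta}D^{O(1)}$.

The Exponential Time Hypothesis, and with it the fixed-width form of SETH, was refuted in 2026 (see \cite{MIT}). We use neither. To our knowledge both OV conjectures remain open, and the known savings in the exponent vanish as $c$ grows \cite{AWY}. The moderate-dimension conjecture follows \cite{Williams} from SETH for clauses of unbounded width, which those refutations leave open \cite{MIT}.

\section{Encoding counts by ranks} \label{graph:sec}

Fix sets $C_1,\dots,C_M\subseteq[K]$. A {\em query} is a set $x\subseteq[M]$, and its {\em count} is
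$$c(x)=\Big|\bigcup_{a\in x}C_a\Big|\ .$$
Direct evaluation takes time $O(KM)$. A {\em claim} consists of $r$ queries $x_1,\dots,x_r$ and an integer $t\in[-1,rK]$. It is {\em true} if $\sum_h c(x_h)\le t$.

For positive integers $R,r,Q$, let
\begin{equation}\label{size:eq}
k=8R(rK+2)+rM,\quad s=3k,\quad N=sQ\ .
\end{equation}
We turn $N$ claims, arranged in $s$ {\em groups} of $Q$, into a graph. Its {\em core} has three parts.
\begin{itemize}
\item A single {\em hub}.
\item For each $h\in[r]$, a separate copy of the set system. It has a {\em port} $(h,a)$ for each $a\in[M]$ and $8R$ {\em leaves} for each member of $[K]$. The port $(h,a)$ is adjacent to the leaves of the members of $C_a$.
\item For each $l=0,\dots,\lfloor\log_2k\rfloor$, a star of size $2^l$, consisting of a port adjacent to $2^l-1$ leaves.
\end{itemize}
The core has between $k$ and $3k=s$ nodes.

Outside the core, each group has $8R$ {\em prize} nodes and one node for each of its claims. The claim $(x_1,\dots,x_r,t)$ is adjacent to the prizes of its group and to the ports $(h,a)$ with $a\in x_h$. It is also adjacent to the ports of the stars whose sizes sum to
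$$f=k-8R(t+1)-1-\sum_h|x_h|\ .$$
Such stars exist because $0\le f<k$. The hub is adjacent to all other nodes. We assign the lengths in Table~\ref{len:tab} and perturb them as in Lemma~\ref{perturb:lemma}.

\begin{table}[h]
\centering
\begin{tabular}{lr|lr}
port--leaf & 2 & claim--port & 20\\
hub--port, hub--leaf & 4 & claim--prize & 23\\
hub--prize & 9 & claim--hub & 24
\end{tabular}
\caption{Edge lengths before perturbation}\label{len:tab}
\end{table}

The size of the graph is
\begin{equation}\label{nm:eq}
\begin{split}
n&\le s(1+8R+Q),\\
m&=O\big(N(rM+R+\log k)\big)\ .
\end{split}
\end{equation}

\begin{lemma}\label{graph:lemma}
Suppose that at least half of the groups contain a true claim. Then every set $S$ of at most $s$ seeds with $\Inf(S)\ge\OPT/R$ contains at least $s/(4R)$ true claims.
\end{lemma}
\begin{proof}
We use only strict inequalities between distances, so we may work with the unperturbed lengths.

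A core node has the whole core within distance $8$, and all other nodes at distance at least $9$. A prize has the core within distance $13$, and all other non-core nodes at distance at least $18$. Since the core has at least $k$ nodes, such seeds cover nothing outside the core but themselves.

A claim has the core within distance $28$. A non-core node other than the claim and the prizes of its group is at distance at least $20+9$, and so is not covered. The nodes at distance exactly $23$ are the prizes of the group. The closer nodes are the claim, its ports, and their leaves. Their number is
\begin{multline*}
1+\sum_h|x_h|+8R\sum_hc(x_h)+f\\
=k+8R\Big(\sum_hc(x_h)-t-1\Big)\ .
\end{multline*}
For a true claim this is at most $k-8R$, and all $8R$ prizes are covered. For a false claim it is at least $k$, and no prize is covered.

It follows that $\OPT\ge 8R\cdot s/2$, so $\Inf(S)\ge4s$. The core and $S$ account for at most $2s$ covered nodes. The remaining ones, at least $2s$, are prizes covered by true claims in $S$.
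\end{proof}

\section{Learning counts from seed sets} \label{learn:sec}

We now use an approximation algorithm to answer most of a long list of queries. The notation $O^*$ hides factors polynomial in $M$, $1/\eta$, and $\log K$, with absolute exponents.

\begin{thm}\label{count:thm}
There is an absolute constant $C$ for which the following holds. Let $K\ge2$, $0<\eta<1$, and $M,R,1/\eta\le K$. There is $m^*=O^*(KR^3)$ such that, given an algorithm $\mathcal A$ with ratio $R$ and running time at most $\tau$ on tie-free instances with at most $m^*$ edges, where $\tau\ge m^*$, we can answer any list of $Z\ge K^C$ queries in time
$$O^*(Z\tau/K)\ .$$
The expected fraction of wrong answers is at most $2\eta$. All calls to $\mathcal A$ have $s\ge\gamma n$, where $\gamma>0$ depends only on $R$ and $\eta$.
\end{thm}

We use the parameters
$$\beta=\frac\eta{16},\quad q=\frac1{128R},\quad L=rR,\quad Q=\Big\lceil\frac{72rL}\beta\Big\rceil,$$
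where $r$ is the least positive integer that satisfies
\begin{equation}\label{r:eq}
(1-\beta)^r\le\frac1{4L}\quad\text{and}\quad e^{-r/128}\le\frac qQ\ .
\end{equation}
Then $r=O(\beta^{-1}\log(R/\beta))$ and $Q=O^*(R)$. By \eqref{size:eq} we have $KR^2\le N=O^*(KR^2)$. We take $m^*$ to be the edge bound in \eqref{nm:eq}, with $m^*\ge NR$, and $\gamma=1/(1+8R+Q)$. If a call to $\mathcal A$ exceeds time $\tau$ or returns more than $s$ seeds, we treat its output as empty.

\subsection{Beliefs and tests}

Let $c_i$ be the count of the $i$th query. For each $i\in[Z]$ we maintain a {\em belief} $\mu_i$, which is a distribution on $\{0,\dots,K\}$, initially uniform. We measure progress by
$$\Phi=\frac1Z\sum_i\ln\frac1{\mu_i(c_i)}\ .$$
This potential starts at $\ln(K+1)$ and is never negative.

A {\em test} is a randomized procedure that outputs a set $T_i\subseteq\{0,\dots,K\}$ for each $i$. Let
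$$a=\frac1Z\sum_i\mathbf 1[c_i\in T_i],\qquad b=\frac1Z\sum_i\mu_i(T_i)\ .$$
The {\em strength} of the test is $(\sqrt{\E a}-\sqrt{\E b})^2$.

\begin{lemma}\label{update:lemma}
After running a test of strength $\sigma$, and evaluating $\lceil\zeta^{-2}\rceil$ queries directly, we can update the beliefs so that $\Phi$ decreases by at least $\sigma/4-3\zeta/4$ in expectation.
\end{lemma}
\begin{proof}
For $|\lambda|\le1/2$ consider the distributions
$$\mu_i'(y)=\mu_i(y)\big(1+\lambda(\mathbf 1[y\in T_i]-\mu_i(T_i))\big)\ .$$
We have $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$, and $(u-v)^2\le u+v$ for $u,v\in[0,1]$. Hence $\Phi$ decreases by at least
$$\lambda(a-b)-\lambda^2(a+b)\ .$$
The maximizer is $\lambda=(a-b)/(2(a+b))\in[-1/2,1/2]$, where we read $0/0$ as $0$. The maximum is
$$\frac{(a-b)^2}{4(a+b)}\ge\frac{(\sqrt a-\sqrt b)^2}4\ .$$

We know $b$. From the counts of $\lceil\zeta^{-2}\rceil$ random queries we get an estimate $\hat a$ with $\E|\hat a-a|\le\zeta/2$, and we use the maximizer for $\hat a$. Replacing $a$ by $\hat a$ changes the objective by at most $\frac34|\hat a-a|$ for each $\lambda$, so we lose at most $\frac32|\hat a-a|$. Finally, $\E(\sqrt a-\sqrt b)^2\ge\sigma$ by Cauchy--Schwarz.
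\end{proof}

Our {\em guess} for $c_i$ is the least $y_i$ with $\mu_i([0,y_i])\ge1/2$. The index $i$ is {\em settled} if $\mu_i(y_i)\ge1-\eta/8$. Let $U$ be the set of unsettled indices. For $i\in U$, one of $\theta=y_i-1$ and $\theta=y_i$ satisfies
\begin{equation}\label{split:eq}
\beta\le\mu_i([0,\theta])\le1-\beta\ .
\end{equation}

\subsection{Unlikely claims}

We need claims that our beliefs consider true with probability about $1/R$. A single belief may have no such tail, as when it is uniform on two values. A sum of $r$ unsettled beliefs always has one.

Fix $i_1,\dots,i_r\in U$. Let $Y_h\sim\mu_{i_h}$ be independent, and put $F(t)=\Pr[\sum_hY_h\le t]$. To {\em draw a threshold}, we take $L$ independent samples of $\sum_hY_h$ and let $t$ be their minimum minus one.

\begin{lemma}\label{tail:lemma}
$\Pr[F(t)>q]\le q/Q$ and $\E F(t)\ge9/Q$.
\end{lemma}
\begin{proof}
Let $t^*$ be the least integer with $F(t^*)>q$. If $F(t)>q$ then all $L$ samples exceed $t^*$. By \eqref{r:eq}, this has probability at most $(1-q)^L\le e^{-r/128}\le q/Q$.

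For the second bound we show that, for every integer $z$,
\begin{equation}\label{step:eq}
F(z)\ge\frac1{2L}\implies F(z-1)\ge\frac\beta{4rL}\ .
\end{equation}
Let $\theta_h$ satisfy \eqref{split:eq} for $i_h$. The probability that $Y_h\le\theta_h$ for all $h$ is at most $(1-\beta)^r\le1/(4L)$. So for some $h$, with probability at least $1/(4rL)$, the sum is at most $z$ and $Y_h>\theta_h$. In that event the other variables sum to at most $z-1-\theta_h$. Independently of the other variables, $Y_h\le\theta_h$ holds with probability at least $\beta$. This proves \eqref{step:eq}.

A sample $z$ has $F(z)<1/(2L)$ with probability at most $1/(2L)$. So with probability at least $1/2$, \eqref{step:eq} applies to the minimum of the $L$ samples. Therefore $\E F(t)\ge\beta/(8rL)\ge9/Q$.
\end{proof}

\subsection{One call to the algorithm}

A {\em trial} fills an $N\times r$ array with independent uniform indices from $U$ and draws a threshold for each row. The rows are then $N$ independent claims. We build their graph and run $\mathcal A$. There are two {\em modes}. In the first, all rows are {\em active}. In the second, a row is active when $\mathcal A$ selects its claim.

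Consider a uniformly random row, with indices $i_1,\dots,i_r$ and threshold $t$, and draw fresh samples $Y_h\sim\mu_{i_h}$. For $0\le j\le r$ define
$$P_j=\Pr\Big[\text{the row is active},\ \sum_{h\le j}c_{i_h}+\sum_{h>j}Y_h\le t\Big]\ .$$
Thus $P_r$ is the frequency of active true claims, and $P_0$ is what the beliefs predict for it.

\begin{lemma}\label{hybrid:lemma}
For one of the modes and some $j\in[r]$,
$$\big|\sqrt{P_j}-\sqrt{P_{j-1}}\big|\ge\frac1{8r\sqrt{RQ}}\ .$$
\end{lemma}
\begin{proof}
By the triangle inequality it suffices to find a mode with $|\sqrt{P_r}-\sqrt{P_0}|\ge1/(8\sqrt{RQ})$. In the first mode $P_0\ge9/Q$ by Lemma~\ref{tail:lemma}, so we are done if $P_r\le9/(4Q)$.

Otherwise each claim is true with probability above $9/(4Q)$. A group then has no true claim with probability at most $e^{-9/4}<1/8$. By Markov's inequality, the assumption of Lemma~\ref{graph:lemma} holds with probability at least $3/4$. Given the claims, the graph is tie-free and $\mathcal A$ succeeds with probability at least $\frac9{10}\cdot\frac23$. The product exceeds $1/4$, so in the second mode
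$$P_r\ge\frac14\cdot\frac{s}{4RN}=\frac1{16RQ}\ .$$
In this mode at most a $1/Q$ fraction of the rows is active. The samples $Y_h$ are fresh, so by Lemma~\ref{tail:lemma}
\begin{align*}
P_0&=\E\big[\mathbf 1[\text{active}]\,F(t)\big]\\
&\le\frac qQ+\Pr[F(t)>q]\le\frac1{64RQ}\ .\qedhere
\end{align*}
\end{proof}

\subsection{From trials to tests}

To exploit Lemma~\ref{hybrid:lemma} we need the true counts in the first $j-1$ columns. We cannot afford them in every trial, so we reuse those columns. For each mode and each $j\in[r]$ we define the following test. If $|U|<\eta Z/2$, it outputs only empty sets. Otherwise:
\begin{enumerate}
\item Draw all columns except column $j$, and evaluate their queries directly.
\item Run $J=\lfloor|U|/N\rfloor$ trials with these columns. Column $j$, the thresholds, and all other random choices are fresh in each trial.
\item Suppose $i$ occurs exactly once among the $JN$ entries drawn for column $j$, and its row is active. Draw fresh $Y_h$ for that row and set
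$$T_i=\Big\{y\ \Big|\ \sum_{h<j}c_{i_h}+y+\sum_{h>j}Y_h\le t\Big\}\ .$$
For all other $i$ set $T_i=\emptyset$.
\end{enumerate}
One further test sets $T_i=\{0,\dots,K\}\setminus\{y_i\}$ for settled $i$, and $T_i=\emptyset$ for $i\in U$.

\begin{lemma}\label{tests:lemma}
If more than $\eta Z$ guesses are wrong, then one of the $2r+1$ tests has strength at least $\eta/(2^{12}r^2RQ)$.
\end{lemma}
\begin{proof}
If $|U|<\eta Z/2$, then at least $\eta Z/2$ settled guesses are wrong. The last test has $a\ge\eta/2$ and $b\le\eta/8$, so its strength is at least $\eta/8$.

Otherwise take the mode and $j$ from Lemma~\ref{hybrid:lemma}. Each of the $J$ trials, taken alone, has the distribution analyzed there. Given the outcome of one trial, the $j$th index of a row avoids column $j$ of the other trials with probability exactly $(1-1/|U|)^{N(J-1)}\ge1/4$. The index is repeated in column $j$ of its own trial with probability at most $N/|U|$. The event $c_i\in T_i$ is the event in $P_j$, and $\mu_i(T_i)$ is the probability over $Y_j$ of the event in $P_{j-1}$. By linearity of expectation,
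$$\E a=\kappa(P_j-\epsilon_1),\qquad \E b=\kappa(P_{j-1}-\epsilon_2),$$
where $0\le\epsilon_1,\epsilon_2\le N/|U|$ and
$$\kappa=\frac{JN}Z\Big(1-\frac1{|U|}\Big)^{N(J-1)}\ge\frac\eta{16}\ .$$
The parameters $r,R,Q,N,1/\eta$ are bounded by a fixed polynomial in $K$. So for large enough $C$ we have $\sqrt{N/|U|}\le1/(16r\sqrt{RQ})$. Subtracting $\epsilon_1$ and $\epsilon_2$ lowers each square root by at most this amount. The strength is thus at least $\kappa/(256r^2RQ)$.
\end{proof}

\subsection{The counting algorithm}

\begin{proof}[Proof of Theorem~\ref{count:thm}]
Let
$$\Delta=\frac\eta{2^{16}r^3RQ},\quad\zeta=\frac{\eta\Delta}2,\quad I=\Big\lceil\frac{2\ln(K+1)}{\eta\Delta}\Big\rceil\ .$$
We perform $I$ rounds. Each round runs a uniformly random one of the $2r+1$ tests and applies Lemma~\ref{update:lemma}. We output the guesses held at the start of a uniformly random round.

Each belief is stored as a binary tree of conditional probabilities over $\{0,\dots,K\}$, expanded only where needed. Every $T_i$ is a prefix or the complement of a point. So sampling, finding $y_i$, computing $\mu_i(T_i)$, and updating take $O(\log K)$ operations. With $O(\log K)$-bit floating point numbers, rounding changes $\Phi$ by at most $\zeta/4$ per round.

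Call a round {\em bad} if it starts with more than $\eta Z$ wrong guesses. By Lemmas \ref{update:lemma} and \ref{tests:lemma}, the expected decrease of $\Phi$ in a round is at least $\Delta\Pr[\text{bad}]-\zeta$. The total decrease is at most $\ln(K+1)$. Hence a random round is bad with probability at most
$$\frac{\ln(K+1)}{I\Delta}+\frac\zeta\Delta\le\eta\ ,$$
and the expected fraction of wrong answers is at most $2\eta$.

A trial spends $O^*(NrL)=O^*(NR)$ time on thresholds, and so takes time $O^*(\tau)$. The direct evaluations in a round take time $O((Nr+\zeta^{-2})KM)$, which is $O(Z)$ for large enough $C$. The updates take time $O^*(Z)$. A round therefore costs $O^*(Z\tau/N)$. Since $I=O^*(R^2)$ and $N\ge KR^2$, the total is $O^*(Z\tau/K)$.
\end{proof}

\section{Hardness of maximization} \label{hard:sec}

A single orthogonal pair could hide among the wrong answers of Theorem~\ref{count:thm}. We prevent this by making every query uniformly random.

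\begin{thm}\label{main:thm}
Fix $R_0\ge1$, $0\le\rho<1/6$, and $\delta>0$. Suppose that an algorithm has ratio $R_0m^\rho$ and running time $O(m^{2-6\rho-\delta})$ on tie-free instances. Then OV in any dimension $D=o(\log^2\nu)$ has a randomized $O(\nu^{2-\delta'})$-time algorithm, where $\delta'>0$ depends only on $\rho$ and $\delta$. In particular, the OV conjecture is false.

When $\rho=0$ and $D=c\log\nu$, the algorithm is needed only on instances with $s\ge\gamma n$, for a constant $\gamma(c,R_0,\delta)>0$.
\end{thm}
\begin{proof}
We may assume $\delta\le1-6\rho$. Let $K=\lfloor\nu^{1/C}\rfloor$. Delete each vector of $B$ independently with probability $1/2$, and split the rest into $O(\nu/K)$ blocks of at most $K$ vectors. It suffices to find, for every $a\in A$ and every block $B'$, the parity of the number of vectors in $B'$ orthogonal to $a$. Indeed, if there is no orthogonal pair then all parities are even, and if there is one then some parity is odd with probability at least $1/2$.

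{\em Tables.} Split the coordinates into $g$ parts of size at most $\lceil D/g\rceil$, and write $b^h$ for the restriction of $b$ to part $h$. A {\em table} $X_h$ assigns a bit to every $0/1$ pattern on part $h$. Define
$$p(X_1,\dots,X_g)=\sum_{b\in B'}\prod_{h=1}^gX_h(b^h)\ .$$
Let $X^a_h(y)=1$ when $y$ is orthogonal to $a^h$, and $0$ otherwise. Then $p(X^a)$ is the number of vectors in $B'$ orthogonal to $a$.

Consider the $M\le g2^{\lceil D/g\rceil}$ sets $C_{h,y}=\{b\in B'\mid b^h=y\}$. For any tables $X$,
$$p(X)=|B'|-c\big(\{(h,y)\mid X_h(y)=0\}\big)\ ,$$
so evaluating $p$ is one query.

{\em Error correction.} For each $a$ draw independent uniform tables $W^a_1,\dots,W^a_g$. Modulo $2$, the function $p$ is linear in each table, and $X^a_h=W^a_h\oplus(W^a_h\oplus X^a_h)$. Hence
$$p(X^a)\equiv\sum_{z\in\{0,1\}^g}p\big((W^a_h\oplus z_hX^a_h)_{h\in[g]}\big)\pmod 2\ .$$
For fixed $z$, the $\nu$ arguments on the right, one for each $a$, are independent and uniform. We shuffle them and apply Theorem~\ref{count:thm} with $Z=\nu$ and $\eta=2^{-g}/8$, separately for each $z$. The position of $a$ is uniform and independent of the shuffled list, so its answer is wrong with probability at most $2\eta$. By a union bound over $z$, the parity for $a$ is correct with probability at least $3/4$. Majority over $O(\log\nu)$ repetitions makes all parities correct with high probability.

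{\em Running time.} Let $\omega=\delta/10$. We choose $g$ so that $2^g$ and the factors hidden by $O^*$ are at most $K^\omega$ for large $\nu$. When $D=o(\log^2\nu)$ we can take $g=\lceil\sqrt D\rceil$, since then $2^g$ and $M$ are $\nu^{o(1)}$. When $D=c\log\nu$, a large constant $g$ also works. Set
$$\bar m=K^{(1+2\omega)/(1-3\rho)},\qquad R=\lceil R_0\bar m^\rho\rceil\ .$$
For large $\nu$ we have $R\le K$ and $m^*\le K^{1+\omega}R^3\le\bar m$. So the assumed algorithm has ratio $R$ on the required instances, and we can take
$$\tau=\Theta(\bar m^{2-6\rho-\delta})=O(K^{2+4\omega-\delta})$$
with $\tau\ge\bar m$. One list costs $O(\nu K^{1+5\omega-\delta})$. There are $O(\nu K^{\omega-1}\log\nu)$ lists, so the total time is
$$O(\nu^2K^{6\omega-\delta}\log\nu)=O(\nu^{2-\delta/(3C)})\ .$$
When $\rho=0$ and $g$ is constant, $R$ and $\eta$ are constants, and therefore so is $\gamma$.
\end{proof}

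\section{Estimating the optimum} \label{est:sec}

We next show that for linear budgets the optimal value is accessible in subquadratic time. We prune the instance to bounded degree and then simulate greedy locally, by the method of Nguyen and Onak \cite{NO}. The main work is to gain access to the pruned instance.

\begin{thm}\label{est:thm}
Fix $\gamma,\epsilon>0$. On tie-free instances with $s\ge\gamma n$ we can compute, in time $\tO(mn^{4/5})$ and with probability at least $2/3$, a number between $(1-1/e-\epsilon)\OPT$ and $\OPT$.
\end{thm}
\begin{proof}
Seeds cover themselves, so $\OPT\ge\gamma n$. Let $\xi>0$ be a constant that is small relative to $\epsilon\gamma$. The {\em row} of an item $i$ is $N_k(i)$, and the {\em column} of an element $j$ is $\{i\mid j\in N_k(i)\}$. A {\em search} is one run of Dijkstra's algorithm. It takes time $\tO(m)$ and yields a row.

{\em Columns.} Sample a multiset $S_0$ of $\lceil n^{4/5}\rceil$ uniform nodes and search from each. Given $d_{ij}$, a binary search then yields
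$$\hat\pi_{ij}=\frac n{|S_0|}\,\big|\{h\in S_0\mid d_{ih}\le d_{ij}\}\big|\ .$$
With high probability $|\hat\pi_{ij}-\pi_{ij}|\le E$ for all $i,j$, where $E=\tO(n^{3/5})$. Also with high probability, $S_0$ covers every element whose column is larger than $H=\tO(n^{1/5})$.

The estimate decides whether $j\in N_k(i)$ unless $|\hat\pi_{ij}-k|\le E$, in which case we call the pair {\em doubtful}. Ranks are distinct, so each item is in at most $4E+1$ doubtful pairs. An element is {\em costly} if it is in more than $(4E+1)/\xi$ of them. There are at most $\xi n$ costly elements. One search from $j$ tells whether $j$ is costly. If it is not, $\tO(n^{3/5})$ further searches resolve its doubtful pairs and give its column.

{\em Pruning.} Let $\Lambda=\lceil\xi^{-1}\ln\xi^{-1}\rceil$. We define, without computing it in full, a residual instance in three steps.
\begin{enumerate}
\item Delete the elements covered by $S_0$. Let $S_1$ be the set of items with more than $H/\xi$ remaining elements.
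\item Delete the elements that are costly, have a column larger than $\Lambda$, or are covered by $S_1$. Let $S_2$ be the set of items with more than $\Lambda/\xi$ remaining elements.
\item Delete the elements covered by $S_2$.
\end{enumerate}
Counting incidences gives $|S_1|,|S_2|\le\xi n$. Residual columns have size at most $\Lambda$, and residual rows at most $\Lambda'=\lfloor\Lambda/\xi\rfloor$.

We perform step 1 explicitly. Membership in $S_1$ then takes one search, so we can test whether an element survives step 2 with $\tO(n^{3/5})$ searches. A row in $S_1$ has no survivors of step 2, and those of any other row are found with $H/\xi$ such tests. This decides membership in $S_2$, and at most $\Lambda$ membership tests decide whether an element survives step 3. So any residual row or column can be listed with $\tO(n^{4/5})$ searches.

Let $z$ be the number of deleted elements and $\OPT'$ the residual optimum. We claim that
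\begin{equation}\label{res:eq}
\OPT\le z+\OPT'\le(1+6\xi/\gamma)\OPT\ .
\end{equation}
The first inequality is immediate. For the second, add $S_0$, $S_1$, $S_2$, and $\lceil\xi n\rceil$ random nodes to an optimal residual solution. For large $n$ this gives at most $s+4\xi n$ seeds. They cover an element whose column is larger than $\Lambda$ with probability at least $1-\xi$. Allowing also for the costly elements, their expected influence is at least $z+\OPT'-2\xi n$. By submodularity it is at most $(1+4\xi n/s)\OPT$, and \eqref{res:eq} follows.

{\em Local greedy.} Consider the following run of greedy on the residual instance. In phases $\theta=\Lambda',\dots,1$, scan the items in a fresh random order and select each one whose marginal influence is $\theta$. Let $n_\theta$ be the number of items selected with marginal influence at least $\theta$. The first $s$ selections have influence
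$$\Gamma=\sum_{\theta=1}^{\Lambda'}\min\{s,n_\theta\}\ ,$$
which lies between $(1-1/e)\OPT'$ and $\OPT'$.

The decision on an item in a phase depends only on earlier decisions on the same item and on items that share an element with it. We evaluate it recursively. A chain of recursive calls consists of at most $\Lambda'$ paths in a graph of bounded degree, one per phase, each going backward in the order of its phase. A fixed path of $l$ items goes backward with probability $1/l!$, and the orders are independent. So the expected number of calls is $O(1)$.

Using $O(1)$ random elements and items, we estimate $z$ within $\xi n$ and each $n_\theta$ within $\xi n/\Lambda'$, with probability at least $9/10$. This gives $z+\Gamma$ within $(2\xi/\gamma)\OPT$. We divide the estimate by $1+8\xi/\gamma$ and apply \eqref{res:eq}. We abort if the time exceeds ten times the bound on its expectation.
\end{proof}

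Theorems \ref{main:thm} and \ref{est:thm} together give the separation.

\begin{corollary}
Assume the OV conjecture. For all $R_0\ge1$ and $\delta,\epsilon>0$ there is $\gamma>0$ such that, on tie-free instances with $s\ge\gamma n$, the optimum can be estimated within $1-1/e-\epsilon$ in time $\tO(m^{9/5})$, but no algorithm has ratio $R_0$ and running time $O(m^{2-\delta})$.
\end{corollary}

\section{Approximate ranks and ties} \label{ties:sec}

In this section the graph may have ties.

\subsection{Approximate ranks}

Our lower bound disappears if the ranks may be slightly wrong. The radii used below come from Cohen's size estimation \cite{Cohen97}. The maximization adapts reverse sampling \cite{BBCL} with the cost-weighted random seeds of Zhang \cite{Zhang}; see also Seddighin \cite{Sed}.

\begin{thm}\label{slack:thm}
For $0<\epsilon<1$ we can find, in time $\tO(m/\epsilon^3)$ and with probability at least $2/3$, a set $S$ of at most $s$ seeds with
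$$\Inf_{(1+\epsilon)k}(S)\ge(1-1/e-\epsilon)\OPT_k\ .$$
\end{thm}
\begin{proof}
Assume $(1+\epsilon)k<n$, since otherwise any seed will do. Let $t=\Theta(\epsilon^{-2}\log n)$ and mark each node with probability $t/((1+\epsilon/2)k)$. If $k\le t$, mark all nodes and use $t=k+1$ instead. Let $\varrho_i$ be the distance from $i$ to its $t$th nearest marked node. A multi-source search that keeps $t$ labels per node finds all $\varrho_i$ in time $\tO(mt)$. By Chernoff bounds, with high probability the balls $B_i=\{j\mid d_{ij}<\varrho_i\}$ satisfy
$$N_k(i)\subseteq B_i\subseteq N_{(1+\epsilon)k}(i)\ .$$
It thus suffices to approximate the maximum coverage $V$ of $s$ balls. A union of balls is computed by one search with initial labels $-\varrho_i$.

We have $\varrho_v\ge\varrho_i-d_{iv}$. So if $j\in B_i$, then $j\in B_v$ for every $v$ on a shortest path from $i$ to $j$. A pruned search from $j$ therefore lists the column $\{i\mid j\in B_i\}$ in time $\tO(mw_j)$, where $w_j$ is the column's share of the total degree.

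Choose $h=\lfloor\epsilon s\rfloor$ seeds independently, with probability proportional to degree. Given a guess $V'\in(V/2,V]$, sample each element with probability $p=\min\{1,\Theta(s\log n/(\epsilon^2V'))\}$. List the columns of the sampled elements that are still uncovered, and choose $s-h$ more seeds greedily on them. With high probability the sample estimates the marginal coverage of every set of at most $s$ balls within $\epsilon V$. So the seeds cover at least $(1-1/e-O(\epsilon))V$ nodes.

The expected time for the columns is $\tO(mp\sum_jw_j(1-w_j)^h)$. Now
$$(h+1)\sum_jw_j(1-w_j)^h\le\sum_j\big(1-(1-w_j)^{h+1}\big)\le V,$$
since the middle sum is the expected coverage of $h+1\le s$ random balls. So the expected time is $\tO(m/\epsilon^3)$. We try all powers of two for $V'$, stop each run at ten times this bound, and keep the best result. Rescaling $\epsilon$ completes the proof.
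\end{proof}

\subsection{Ties}

Under the definition of rank in \cite{Cohen16}, nodes at the same distance are covered together or not at all. This permits an ordinary gap reduction, from a weaker hypothesis, and for one seed the resulting tradeoff is tight.

\begin{thm}
Let $s=1$ and fix $0\le\rho<1/2$. Ratio $6m^\rho$ is achievable in time $\tO(m^{2-\rho})$. Under the moderate-dimension OV conjecture, there are no constants $R_0$ and $\delta>0$ for which ratio $R_0m^\rho$ is achievable in time $O(m^{2-\rho-\delta})$.
\end{thm}
\begin{proof}
For the algorithm, assume $k\ge2$ and let $k'=\lfloor k/2\rfloor$. Theorem~\ref{slack:thm} gives a node with $\Inf_k\ge\OPT_{k'}/2$. We evaluate it and all nodes of degree above $m^\rho$ exactly, and return the best. If no closed ball has size in $(k',k]$, then $\OPT_{k'}=\OPT_k$. Otherwise take such a ball of least radius, with center $v$. If $v$ has degree above $m^\rho$, we evaluated it, and its influence is at least $k/2$. If not, the ball is the union of $v$ and at most $m^\rho$ balls of smaller radius around the neighbors of $v$. By minimality these have size at most $k'$. Hence $\OPT_{k'}\ge k'/m^\rho\ge\OPT_k/(3m^\rho)$.

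For the lower bound, assume $\delta\le1/2$. We may also assume $D\le\nu^\mu$ for a small constant $\mu>0$, since for larger $D$ exhaustive search takes time $\nu D^{O(1)}$. Append a coordinate that is $1$ on $A$ and $0$ on $B$, and add to $B$ another $\nu$ vectors supported on that coordinate alone. Append $D$ more coordinates, zero on $B$, so that all vectors of $A$ have weight $w=D+1$.

Let $\bar m$ be a large constant times $\nu D$, and $R=\lceil R_0\bar m^\rho\rceil$. For small $\mu$ we have $R^2D=o(\nu)$. Split $A$ evenly into $R$ parts and $B$ evenly into $8R$ parts. For each part $A'$ of $A$ we build a graph whose nodes are $A'$, $B$, a hub, and a port for each pair of a coordinate and a part of $B$. A vector in $A'$ is joined at length $10$ to all ports of the coordinates in its support. A vector in $B$ is joined at length $2$ to the ports of its support in its own part. The hub is joined at length $3$ to all ports and to $B$. The graph has at most $\bar m$ edges. Set $k=8Rw+2\nu$.

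The hub covers only itself. A port or a vector of $B$ has more than $k$ nodes within distance $6$, and only the hub and nodes of its own part at smaller distance. So it covers at most $\nu/(4R)+O(D)$ nodes. A vector in $A'$ with no orthogonal partner has $k+1$ nodes within distance $12$, and so covers only itself and its $8Rw$ ports. All these influences are below $\nu/R$.

A vector in $A'$ with an orthogonal partner has at most $k$ nodes within distance $12$, and so covers the $\nu$ added vectors. If such a vector exists, an algorithm with ratio $R$ returns one with probability at least $2/3$, and we can check it in time $O(\nu D)$. The $R$ calls solve OV in time $O(R\bar m^{2-\rho-\delta})=O((\nu D)^{2-\delta})$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AWY} A.~Abboud, R.~Williams, and H.~Yu. More applications of the polynomial method to algorithm design. In {\em SODA}, 2015.
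\bibitem{AVW} J.~Alman and V.~Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.
\bibitem{BRSV} M.~Ball, A.~Rosen, M.~Sabin, and P.~N.~Vasudevan. Average-case fine-grained hardness. In {\em STOC}, 2017.
\bibitem{BF} D.~Beaver and J.~Feigenbaum. Hiding instances in multioracle queries. In {\em STACS}, 1990.
\bibitem{BBCL} C.~Borgs, M.~Brautbar, J.~Chayes, and B.~Lucier. Maximizing social influence in nearly optimal time. In {\em SODA}, 2014.
\bibitem{BC} E.~Buchnik and E.~Cohen. Reverse ranking by graph structure: Model and scalable algorithms. In {\em SIGMETRICS}, 2016.
\bibitem{Cohen97} E.~Cohen. Size-estimation framework with applications to transitive closure and reachability. {\em J. Comput. Syst. Sci.}, 55, 1997.
\bibitem{Cohen16} E.~Cohen. Greedy maximization framework for graph-based influence functions. arXiv:1608.04036, 2016.
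\bibitem{SKIM} E.~Cohen, D.~Delling, T.~Pajor, and R.~F.~Werneck. Sketch-based influence maximization and computation: Scaling up with guarantees. In {\em CIKM}, 2014.
\bibitem{timed} E.~Cohen, D.~Delling, T.~Pajor, and R.~F.~Werneck. Distance-based influence in networks: Computation and maximization. arXiv:1410.6976, 2014.
\bibitem{DLV} M.~Dalirrooyfard, A.~Lincoln, and V.~Vassilevska Williams. New techniques for proving fine-grained average-case hardness. In {\em FOCS}, 2020.
\bibitem{Feige} U.~Feige. A threshold of $\ln n$ for approximating set cover. {\em J. ACM}, 45, 1998.
\bibitem{FJ} U.~Feige and S.~Jozeph. Separation between estimation and approximation. In {\em ITCS}, 2015.
\bibitem{Imp} R.~Impagliazzo. Hard-core distributions for somewhat hard problems. In {\em FOCS}, 1995.
\bibitem{KKT} D.~Kempe, J.~Kleinberg, and \'E.~Tardos. Maximizing the spread of influence through a social network. In {\em KDD}, 2003.
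\bibitem{MIT} MIT Hardness Group, J.~Brunner, E.~D.~Demaine, F.~Frei, T.~Gomez, M.~Hecher, J.~Li, and J.~Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.
\bibitem{NWF} G.~Nemhauser, L.~Wolsey, and M.~Fisher. An analysis of approximations for maximizing submodular set functions I. {\em Math. Programming}, 14, 1978.
\bibitem{NO} H.~N.~Nguyen and K.~Onak. Constant-time approximation algorithms via local improvements. In {\em FOCS}, 2008.
\bibitem{RV} L.~Roditty and V.~Vassilevska Williams. Fast approximation algorithms for the diameter and radius of sparse graphs. In {\em STOC}, 2013.
\bibitem{Sed} S.~Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236, 2026.
\bibitem{TTV} L.~Trevisan, M.~Tulsiani, and S.~Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In {\em CCC}, 2009.
\bibitem{VZ} S.~Vadhan and C.~J.~Zheng. Characterizing pseudoentropy and simplifying pseudorandom generator constructions. In {\em STOC}, 2012.
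\bibitem{Williams} R.~Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. {\em Theor. Comput. Sci.}, 348, 2005.
\bibitem{Yao} A.~C.~Yao. Theory and applications of trapdoor functions. In {\em FOCS}, 1982.
\bibitem{Zhang} Z.~Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604, 2026.
\end{thebibliography}

\end{document}
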